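\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$}

\title{The Averaged Jacobian and\\ Invertibility of Generalized Sylvester Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note proves that generalized Sylvester flows are invertible by means of a single identity. The difference of two outputs equals a matrix times the difference of the inputs, and that matrix is similar to a triangular matrix with positive diagonal. The proof needs no induction over coordinates, no monotonicity lemma and no inversion theorem. The same identity shows that the fixed-point iteration for the inverse converges, with an explicit bound that is attained. In addition, we show by example that ``invertible'' must be read as one-to-one, and we determine when the flow is also onto.
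\end{abstract}

\section{Introduction}

A layer of a normalizing flow has to send distinct inputs to distinct outputs. \citet{hoogeboom} proposed the layer
\begin{equation}
S(x) = x + W^{-1} f(Wx),
\label{eq:flow}
\end{equation}
with $W$ an invertible matrix and $f$ a smooth autoregressive function, and named it the \textit{generalized Sylvester flow}. Their Theorem 2 says that $S$ is invertible whenever the diagonal entries of the Jacobian of $f$ exceed $-1$. Since the construction rests on this statement, we take it as their main theorem. Their Section 4.1 and Appendix A complement it with an iteration that computes the inverse.

The original proof changes basis and then refers to the literature for the essential step, the invertibility of nonlinear triangular maps. That step is usually proved one coordinate at a time \citep{song,papamakarios}. Convergence of the iteration takes a second induction over coordinates.

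Here both arguments are replaced by one observation: \textit{the hypotheses on the Jacobian survive averaging along a segment}. As a result, the nonlinear theorem reduces to the linear one. Averaging a Jacobian is a classical device (see Section~\ref{sec:related}), and our contribution is only its use to shorten these two proofs.

\section{Background}

Throughout, $f:\R^d\to\R^d$ is continuously differentiable, with Jacobian $J_{ij}=\partial f_i/\partial u_j$. It is \textit{autoregressive} if $J(u)$ is lower triangular for every $u$. The fundamental theorem of calculus, applied to $s\mapsto f(u'+s(u-u'))$, gives
\begin{equation}
f(u)-f(u') = A(u,u')\,(u-u'),
\qquad
A(u,u') = \int_0^1 J\big(u'+s(u-u')\big)\,\mathrm{d}s.
\label{eq:average}
\end{equation}
The integral is taken entry by entry. We call $A(u,u')$ the \textit{averaged Jacobian}.

\section{Sylvester Flows through the Averaged Jacobian}

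\textbf{Theorem 1} (Theorem 2 of \citealp{hoogeboom}): Suppose that $W$ is invertible, $f$ is autoregressive, and $J_{ii}(u)>-1$ for all $i$ and $u$. Then $S$ is invertible, in the sense that $S(x)$ determines $x$.

\textit{Proof.} Given $x,y\in\R^d$, put $A=A(Wx,Wy)$. By (\ref{eq:average}),
\begin{equation}
S(x)-S(y) = W^{-1}(I+A)\,W\,(x-y).
\label{eq:key}
\end{equation}
The matrix $I+A$ is lower triangular, and its diagonal entries are positive, being integrals of the positive continuous functions $1+J_{ii}$. So all three matrices in (\ref{eq:key}) are invertible, and $S(x)=S(y)$ forces $x=y$. \eop

\textbf{Remark 1:} The conclusion cannot be strengthened to $S(\R^d)=\R^d$. For $d=1$, $W=1$ and $f(u)=\tanh u-u$, we have $f'=-\tanh^2\in(-1,0]$, and yet $S=\tanh$ has range $(-1,1)$. Theorem 1 is therefore the original statement at full strength. Surjectivity does hold under the hypotheses of Theorem 2 below, and Appendix~\ref{sec:details} gives the exact condition for it.

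\textbf{Remark 2:} At $y=x$, the matrix $W^{-1}(I+A)W$ is the Jacobian of $S$, whose determinant is thus $\prod_i(1+J_{ii}(Wx))>0$. The local inverse function theorem then adds that the range of $S$ is open and that $S^{-1}$ is as smooth as $f$.

\subsection{Computing the Inverse}

With $u=Wx$ and $v=Wz$, the equation $S(x)=z$ reads $u+f(u)=v$. Following \citet{behrmann}, \citet{hoogeboom} solve it by iterating
\begin{equation}
u^{(t+1)} = v - f(u^{(t)}).
\label{eq:iteration}
\end{equation}
For Lipschitz $f$ with $|J_{ii}|$ bounded by $\gamma<1$, they obtain the rate $t^{d-1}\gamma^t$. This too follows from (\ref{eq:average}). Let $\|\cdot\|$ denote the $\ell_1$ norm and its induced matrix norm, which is the largest absolute column sum.

\textbf{Theorem 2}: Let $f$ be autoregressive and $0<\gamma<1$. Suppose that at every point $|J_{ii}|\le\gamma$ for all $i$, and that the strictly lower triangular part of $J$ has norm at most $L$ (as it does if $f$ is $L$-Lipschitz). Then for all $v$ and $u^{(0)}$, the steps $\delta_t=u^{(t+1)}-u^{(t)}$ satisfy
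\begin{equation}
\|\delta_t\| \;\le\; \|\delta_0\| \sum_{k=0}^{\min(t,\,d-1)} \binom{t}{k} L^k\gamma^{t-k} \;=\; O(t^{d-1}\gamma^t).
\label{eq:bound}
\end{equation}
The iterates converge to the unique solution of $u+f(u)=v$, with error $O(t^{d-1}\gamma^t)$. In particular, $S$ is a bijection of $\R^d$ for every invertible $W$.

\textit{Proof.} For $t\ge1$, split $A(u^{(t)},u^{(t-1)})=D_t+N_t$ into its diagonal and strictly lower triangular parts. As averages, they satisfy $\|D_t\|\le\gamma$ and $\|N_t\|\le L$. By (\ref{eq:average}) we have $\delta_t=-(D_t+N_t)\delta_{t-1}$, so
\[
\delta_t = (-1)^t\,(D_t+N_t)\cdots(D_1+N_1)\,\delta_0 .
\]
Multiply out the product. There are $\binom tk$ terms with exactly $k$ factors $N$, each of norm at most $L^k\gamma^{t-k}$. Those with $k\ge d$ vanish, because each $N$ adds a leading zero to a nonzero vector and no $D$ removes one. This proves (\ref{eq:bound}).

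The steps are thus summable, and the limit solves $u+f(u)=v$ by continuity. It is unique by Theorem 1. Since $t+m\le t(1+m)$ for $t\ge1$, the error is at most
\[
\sum_{m\ge0}\|\delta_{t+m}\| \le C\,t^{d-1}\gamma^t\sum_{m\ge0}(1+m)^{d-1}\gamma^m
\]
for a constant $C$, and the last series converges. \eop

\textbf{Remark 3:} The bound (\ref{eq:bound}) is attained for all $t$. Let $P$ be the shift on the standard basis, with $Pe_i=e_{i+1}$ for $i<d$ and $Pe_d=0$. Put $B=\gamma I+LP$, $f(u)=-Bu$ and $u^{(0)}=v=B^{-1}e_1$. Then $\delta_t=B^te_1=\sum_{k=0}^{\min(t,d-1)}\binom tk L^k\gamma^{t-k}e_{k+1}$.

\section{Related Work}
\label{sec:related}

Sylvester flows are due to \citet{berg}, and \citet[Theorem 2.1]{thesis} shortened the invertibility argument for that special case. The closest general result is Theorem 1 of \citet{song}, on maps with nonsingular triangular Jacobian. It is proved by a monotonicity lemma and an induction over coordinates. Our Theorem 1 also follows from the much deeper theorem of \citet{gale}, by which a differentiable map on a rectangle is injective if all principal minors of its Jacobian are positive everywhere.

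The shortest earlier argument that we know comes from triangular transport, where such maps are observed to increase in the lexicographic order \citep{santambrogio,spantini}. From the hypotheses of Theorem 1, and after the basis change, it takes three steps: \textit{i)} the vanishing derivatives make $f_i$ independent of the later variables, \textit{ii)} the diagonal bound makes $u_i+f_i(u)$ strictly increasing in $u_i$, and \textit{iii)} two inputs are compared at the first coordinate where they differ. Identity (\ref{eq:key}) replaces the basis change and all three steps. Beyond (\ref{eq:average}), it uses only the determinant of a triangular matrix, which the likelihood requires in any case. The lexicographic argument is itself short, so the saving on Theorem 1 alone is modest, and that argument also covers monotone maps that are not differentiable. On the other hand it gives no information on (\ref{eq:iteration}), whereas (\ref{eq:average}) proves both theorems.

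Formula (\ref{eq:average}) is the integral mean value theorem \citep{ortega}. Deducing injectivity from it is an old idea, familiar from the Noshiro--Warschawski theorem in complex analysis, and \citet{feliu} develop it for general classes of matrices. Theorem 1 applies this idea to triangular matrices with positive diagonal. The expansion in Theorem 2 is the usual estimate for powers of a Jordan block, here with varying factors. It is close to Perov's contraction principle with matrix-valued Lipschitz constants \citep[see][]{precup}.

\section{Conclusion}

Averaging the Jacobian along a segment preserves its triangular shape and the bounds on its diagonal. Invertibility of generalized Sylvester flows follows from one such average, and the convergence rate of their inversion follows from a product of them.

\section*{Broader Impact}

This note changes no model or algorithm. Remark 1 matters for sampling: if a layer is not onto, a draw from the base distribution may have no preimage.

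\begin{thebibliography}{99}\small

\bibitem[Behrmann et~al.(2019)]{behrmann}
J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. \textit{ICML}, 2019. arXiv:1811.00995.

\bibitem[Cima et~al.(1999)]{cima}
A. Cima, A. Gasull and F. Ma\~nosas. The discrete Markus--Yamabe problem. \textit{Nonlinear Analysis}, 35:343--354, 1999.

\bibitem[Feliu et~al.(2019)]{feliu}
E. Feliu, S. M\"uller and G. Regensburger. Characterizing injectivity of classes of maps via classes of matrices. 2019. arXiv:1901.11272.

\bibitem[Gale and Nikaid\^o(1965)]{gale}
D. Gale and H. Nikaid\^o. The Jacobian matrix and global univalence of mappings. \textit{Mathematische Annalen}, 159:81--93, 1965.

\bibitem[Hirsch and Pugh(1970)]{hirsch}
M. W. Hirsch and C. C. Pugh. Stable manifolds and hyperbolic sets. In \textit{Global Analysis}, Proc. Sympos. Pure Math. 14, 1970.

\bibitem[Hoogeboom et~al.(2020)]{hoogeboom}
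E. Hoogeboom, V. Garcia Satorras, J. M. Tomczak and M. Welling. The convolution exponential and generalized Sylvester flows. \textit{NeurIPS}, 2020. arXiv:2006.01910.

\bibitem[Ortega and Rheinboldt(1970)]{ortega}
J. M. Ortega and W. C. Rheinboldt. \textit{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem[Papamakarios(2019)]{thesis}
G. Papamakarios. \textit{Neural Density Estimation and Likelihood-free Inference}. PhD thesis, 2019. arXiv:1910.13233.

\bibitem[Papamakarios et~al.(2019)]{papamakarios}
G. Papamakarios, E. Nalisnick, D. J. Rezende, S. Mohamed and B. Lakshminarayanan. Normalizing flows for probabilistic modeling and inference. 2019. arXiv:1912.02762.

\bibitem[Precup(2009)]{precup}
R. Precup. The role of matrices that are convergent to zero in the study of semilinear operator systems. \textit{Mathematical and Computer Modelling}, 49, 2009.

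\bibitem[Santambrogio(2015)]{santambrogio}
F. Santambrogio. \textit{Optimal Transport for Applied Mathematicians}, Section 2.3. Birkh\"auser, 2015.

\bibitem[Song et~al.(2019)]{song}
Y. Song, C. Meng and S. Ermon. MintNet: Building invertible neural networks with masked convolutions. \textit{NeurIPS}, 2019. arXiv:1907.07945.

\bibitem[Spantini et~al.(2017)]{spantini}
A. Spantini, D. Bigoni and Y. Marzouk. Inference via low-dimensional couplings. 2017. arXiv:1703.06131.

\bibitem[van~den Berg et~al.(2018)]{berg}
R. van den Berg, L. Hasenclever, J. M. Tomczak and M. Welling. Sylvester normalizing flows for variational inference. \textit{UAI}, 2018. arXiv:1803.05649.

\end{thebibliography}

\appendix

\section{Details on the Hypotheses}
\label{sec:details}

The proofs above use nothing from this appendix, which records by standard coordinatewise arguments what happens when the hypotheses are varied. Here $f$ is autoregressive, so we may write $f_i(u)=f_i(u_{<i},u_i)$. We put $F(u)=u+f(u)$, so that $S=W^{-1}\circ F\circ W$.

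\textbf{When the flow is onto} \\
Under the hypotheses of Theorem 1, $S$ is onto if and only if $r\mapsto r+f_i(a,r)$ maps $\R$ onto $\R$ for every $i$ and every $a\in\R^{i-1}$. By the intermediate value theorem, this holds if $f$ is bounded, or if all $J_{ii}\ge-1+\varepsilon$ for a fixed $\varepsilon>0$.

\textit{Proof.} If these maps are onto, solve $F(u)=v$ for $u_1,\dots,u_d$ in turn. Conversely, let $F$ be onto, and fix $a\in\R^{i-1}$ and $b\in\R$. Choose $u$ with $F_{<i}(u_{<i})=F_{<i}(a)$ and $F_i(u)=b$. Theorem 1 in dimension $i-1$ gives $u_{<i}=a$, so $u_i+f_i(a,u_i)=b$. \eop

\textbf{Dropping the Lipschitz bound} \\
Theorem 2 remains true without a global bound $L$, if $L$ is allowed to depend on $v$ and $u^{(0)}$. Hence the clipping suggested in Appendix A of \citet{hoogeboom} is not needed for convergence. Convergence itself, without the rate, is also an instance of the fiber contraction theorem of \citet{hirsch}.

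\textit{Proof.} Suppose that the iterates are unbounded, and let $i$ be their first unbounded coordinate. By continuity, $|v_i-f_i(u^{(t)}_{<i},0)|\le C$ for some $C$ and all $t$. Then $|u_i^{(t+1)}|\le C+\gamma|u_i^{(t)}|$, which gives $|u_i^{(t)}|\le\max\{|u_i^{(0)}|,\,C/(1-\gamma)\}$, a contradiction. So the iterates lie in a closed ball. The proof of Theorem 2 evaluates $J$ only in this ball, where it is bounded. \eop

\textbf{Dropping the uniform bound} \\
If we assume only $|J_{ii}|<1$, then (\ref{eq:iteration}) converges if and only if $v$ is in the range of $F$. By Remark 1, this range need not be $\R^d$. The ``if'' part is the theorem of \citet{cima} on triangular maps, and we include a proof for completeness.

\textit{Proof.} Any limit solves $F(u)=v$. Conversely, let $F(u^*)=v$. The errors $u^{(t)}-u^*$ evolve under $g(w)=f(u^*)-f(u^*+w)$. Assume that the vector $p_t$ of their first $i-1$ coordinates tends to zero, let $r_t$ be their $i$th coordinate, and fix $\varepsilon>0$. The mean value theorem gives $|g_i(0,r)|<\varepsilon$ for $|r|\le\varepsilon$. By compactness and continuity, there is $\eta>0$ such that, for all large $t$, we have $|g_i(p_t,r)|\le\varepsilon-\eta$ whenever $|r|\le\varepsilon$. As $g_i$ is $1$-Lipschitz in $r$, it follows that $|r_{t+1}|\le\max\{|r_t|,\varepsilon\}-\eta$ for large $t$. So $r_t$ eventually stays in $[-\varepsilon,\varepsilon]$. Hence $r_t\to0$, and induction on $i$ finishes the proof. \eop

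\section{Equivariance of the Exponential}

Theorem 1 of \citet{hoogeboom} is independent of the above. It states that a matrix $K$ commuting with $M$ also commutes with $\exp M$. The textbook argument suffices: moving $K$ past one factor at a time gives $KM^n=M^nK$, and therefore
\[
K\exp M=\sum_{n\ge0}\frac{KM^n}{n!}=\sum_{n\ge0}\frac{M^nK}{n!}=(\exp M)K.
\]

\end{document}
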